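\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\En}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\PD}{\mathcal{P}}
\newcommand{\QD}{\mathcal{Q}}
\newcommand{\PDA}{\mathfrak{P}}
\newcommand{\Val}{\mathcal{V}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\jp}{\mathbf{p}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\rh}{\boldsymbol{\rho}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\title{Restricted Adversaries: Symmetrization by Conditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Between i.i.d.\ and worst-case data lie adversaries whose distributions are restricted by their own past moves. Rakhlin, Sridharan and Tewari showed that minimax regret against such an adversary is at most twice a distribution-dependent sequential Rademacher complexity, and that this complexity may be centered. We give a short proof of their theorem, with the same constant and with general centering. The Rademacher process is sampled in a different order: first the data and their tangent sequence, then the signs, and then the rest of the tree. Symmetrization reduces to computing one conditional mean, and the passage from the game to the data is a telescoping sum. The argument also gives a formula for the complexity that involves no trees, and it allows predictable centering terms with no symmetry.
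\end{abstract}

\section{Introduction}

This paper concerns the minimax approach to regret developed in \cite{AABR09,RST10} and extended to restricted adversaries by Rakhlin, Sridharan and Tewari \cite{RST11}. Their main result, \cite[Theorem 3]{RST11}, bounds the value of the game with restrictions $\PD_{1:T}$ as
\begin{align}
\label{eq:basic}
\Val_T(\PD_{1:T})\le 2\sup_{\jp\in\PDA}\Rad_T(\F,\jp),
\end{align}
where $\jp$ ranges over the permitted processes and $\Rad_T$ is the distribution-dependent sequential Rademacher complexity. The full statement includes an intermediate bound by a tangent sequence and allows a centering term. The theorem and the complexity are still used in smoothed and hybrid learning \cite{BDGR22,BRS24,OKK26}.

The proof in \cite{RST11} has four stages. First, the nested value is rewritten, one round at a time, as a supremum over processes. Second, a tangent sequence is introduced. Third, for each pattern of signs, data and tangent variables are renamed, and the effect on all later conditional distributions is tracked by selector functions. Fourth, the supremum is split in two, and a further renaming shows that the halves have equal expectations. The treatments of dependent data in \cite{KM18,MS11} also swap and then split.

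Our contribution is a proof that needs neither the swapping nor the splitting. Let $Z$ be the data and $Z'$ a tangent sequence. We build the random trees around $(Z,Z')$ in such a way that
\begin{align}
\label{eq:intro}
\En\big[\,2\epsilon_t f(\x_t(\epsilon))\,\big|\,Z,Z'\big]=f(Z'_t)-f(Z_t).
\end{align}
The left side is an average of two numbers, and Jensen's inequality then replaces the third and fourth stages. Since the data are drawn before the signs, there are no changes of conditioning to track. The first two stages are replaced by summing a one-round inequality, as in dynamic programming. From \cite{RST11} we keep the minimax hypothesis, the tangent sequence, and the symmetry between left and right. The last is needed only for the most general centering terms. No result of \cite{RST11} is invoked.

The closest precedent for \eqref{eq:intro} comes from information-theoretic generalization bounds. In the i.i.d.\ supersample model of \cite{SZ20}, Wang and Mao \cite{WM23} write an algorithm's expected generalization error as twice the correlation between the signs and one column of losses, and they note that this gives the classical Rademacher bound. Futami and Fujisawa \cite{FF26} prove sequential versions of that identity. We use the same cancellation conditionally, for all $f$ at once, and on the whole random tree. Conditioning on two samples and averaging over the signs that select between them is a classical decoupling device \cite[Chapter 3]{dlPG99}. Growing a random tree around a distinguished path is familiar from branching processes \cite{LPP95}.

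In Section~\ref{sec:game} we define the game and bound its value by a tangent sequence. Section~\ref{sec:sym} states the main theorem and completes its proof. Section~\ref{sec:center} examines the centering term and shows why its symmetry condition must be read along the path. The Appendix verifies the standing hypotheses under concrete conditions.

\section{The Game and Its Value}
\label{sec:game}

Let $\F$ be a class of real-valued functions on $\X$, and let $\QD$ and $\PD$ be the sets of probability distributions on $\F$ and on $\X$. We write $x_{1:t}$ for $(x_1,\ldots,x_t)$.

\begin{definition}
\emph{Restrictions} $\PD_{1:T}$ assign a nonempty convex set $\PD_t(h)\subseteq\PD$ to each round $t$ and history $h\in\X^{t-1}$. The set $\PDA$ consists of the joint distributions $\jp$ given by kernels $p_t(\cdot|h)\in\PD_t(h)$.
\end{definition}

The value of the game is
\begin{align*}
\Val_T(\PD_{1:T})=\inf_{q_1\in\QD}\sup_{p_1\in\PD_1}\En_{f_1,x_1}\cdots\inf_{q_T\in\QD}\sup_{p_T\in\PD_T(x_{1:T-1})}\En_{f_T,x_T}\left[\sum_{t=1}^T f_t(x_t)-\inf_{f\in\F}\sum_{t=1}^T f(x_t)\right],
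\end{align*}
where $f_t\sim q_t$ and $x_t\sim p_t$ are drawn independently. A loss already paid is an additive constant in all later rounds. Hence $\Val_T(\PD_{1:T})=U_0$, where
\begin{align}
\label{eq:recursion}
U_T(x_{1:T})=-\inf_{f\in\F}\sum_{t=1}^T f(x_t),\qquad
U_{t-1}(h)=\inf_{q\in\QD}\sup_{p\in\PD_t(h)}\En_{f\sim q,\,x\sim p}\big[f(x)+U_t(h,x)\big].
\end{align}

We work under the standing hypotheses of \cite{RST11}.
\begin{itemize}
\item[(H1)] The minimax theorem applies in each round: the infimum over $q$ and the supremum over $p$ in \eqref{eq:recursion} may be exchanged.
\item[(H2)] The losses, their extrema over $\F$, and the values $U_t$ are measurable and integrable where they occur. After the exchange, near-maximizers $p\in\PD_t(h)$ can be chosen measurably in $h$.
\end{itemize}
The first is assumed in \cite[Theorem 1]{RST11}. The second is implicit there, in the definition of the value and in the passage from nested suprema to a supremum over $\PDA$.

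\begin{definition}
A \emph{tangent pair} $(Z,Z')$ for $\jp$ is generated by drawing $Z_t$ and $Z'_t$ independently from $p_t(\cdot|Z_{1:t-1})$, for $t=1,\ldots,T$.
\end{definition}

No later draw depends on $Z'_t$, so its distribution given the entire sequence $Z$ is still $p_t(\cdot|Z_{1:t-1})$.

\begin{lemma}
\label{lem:game}
For every $\eta>0$ there is a $\jp\in\PDA$ whose tangent pair satisfies
\[
\Val_T(\PD_{1:T})\le T\eta+\En\sup_{f\in\F}\sum_{t=1}^T\big(f(Z'_t)-f(Z_t)\big).
\]
\end{lemma}

\begin{proof}
By (H1) and (H2), choose kernels $p_t(\cdot|h)\in\PD_t(h)$ such that, for every $f\in\F$,
\[
U_{t-1}(h)-\En_{x\sim p_t(\cdot|h)}U_t(h,x)\le\eta+\En_{x\sim p_t(\cdot|h)}f(x).
\]
Put $h=Z_{1:t-1}$, subtract $f(Z_t)$ from both sides, sum over $t$, and take the supremum over $f$:
\[
U_T(Z)+\sum_{t=1}^T\Big(U_{t-1}(Z_{1:t-1})-\En\big[U_t(Z_{1:t})\,\big|\,Z_{1:t-1}\big]\Big)
\le T\eta+\sup_{f\in\F}\En\left[\sum_{t=1}^T\big(f(Z'_t)-f(Z_t)\big)\,\middle|\,Z\right].
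\]
In expectation the left side telescopes to $U_0$. On the right, move the supremum inside the conditional expectation.
\end{proof}

Some minimax hypothesis is unavoidable here.

\begin{example}
Let $T=1$, $\X=\mathbb{N}$ and $\F=\{x\mapsto\ind{x>k}:k\in\mathbb{N}\}$, with no restrictions. The best function in hindsight has loss $0$, while a large $x$ forces an expected loss close to $1$ against any given $q$. So the value is $1$. The expectation in Lemma~\ref{lem:game} is $\mathbb{P}(Z'_1>Z_1)\le 1/2$.
\end{example}

The next proposition gives concrete conditions under which both hypotheses hold. It is not used in the proof of the main theorem.

\begin{proposition}
\label{prop:regular}
Let $\F$ be a compact metric space, let $\X$ be Polish, and let $(f,x)\mapsto f(x)$ be bounded and Borel. Suppose that each set $\Gamma_t=\{(h,p):p\in\PD_t(h)\}$ is Borel, and that $f\mapsto\En_{x\sim p}f(x)$ is continuous whenever $(h,p)\in\Gamma_t$. Then (H1) and (H2) hold, with measurability understood as universal measurability.
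\end{proposition}

\section{Symmetrization by Conditioning}
\label{sec:sym}

We recall the notation needed to state the theorem. A tree $\x$ of depth $T$ is a sequence of maps $\x_t:\{\pm1\}^{t-1}\to\X$. For $\epsilon\in\{\pm1\}^T$, we abbreviate $\x_t(\epsilon_{1:t-1})$ to $\x_t(\epsilon)$. Given two trees $\x,\x'$, the selector $\chi_t(\epsilon)$ equals $\x_t(\epsilon)$ if $\epsilon_t=-1$ and $\x'_t(\epsilon)$ if $\epsilon_t=+1$. The distribution $\rh$ associated with $\jp$ generates $(\x,\x')$ level by level. Given the earlier levels, all labels at level $t$ are independent, with
\[
\x_t(\epsilon),\ \x'_t(\epsilon)\sim p_t\big(\cdot\,|\,\chi_1(\epsilon),\ldots,\chi_{t-1}(\epsilon)\big).
\]

\begin{definition}[\cite{RST11}]
With $\epsilon$ uniform on $\{\pm1\}^T$ and independent of the trees, set
\[
\Rad_T(\F,\jp)=\En_{(\x,\x')\sim\rh}\En_\epsilon\sup_{f\in\F}\sum_{t=1}^T\epsilon_t f(\x_t(\epsilon)).
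\]
\end{definition}

A centering term must be unchanged when the two labels at each step of the path are exchanged and all signs are reversed. To express this for whole trees, define the reflection $\bar\x$ of $\x$ by $\bar\x_t(\epsilon)=\x_t(-\epsilon)$.

\begin{definition}
A \emph{centering} is a sequence of measurable real-valued functions $M_1,\ldots,M_T$ with
\begin{align}
\label{eq:symmetry}
M_t(\jp,f,\x,\x',\epsilon)=M_t(\jp,f,\bar\x',\bar\x,-\epsilon).
\end{align}
\end{definition}

In \cite{RST11} this condition is written without bars and applied to the labels along the path. Since $\bar\x'_t(-\epsilon)=\x'_t(\epsilon)$, that use is exactly \eqref{eq:symmetry}. Example~\ref{ex:bars} shows that the bars are necessary when the arguments are whole trees.

\begin{theorem}[{\cite[Theorem 3]{RST11}}]
\label{thm:main}
Assume (H1) and (H2), and let $(Z,Z')$ denote a tangent pair for $\jp$. For every centering,\footnote{The supremum over $f$ in \eqref{eq:second} is understood to be measurable, and an expectation with infinite positive part is read as $+\infty$.}
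\begin{align}
\Val_T(\PD_{1:T})&\le\sup_{\jp\in\PDA}\En\sup_{f\in\F}\sum_{t=1}^T\big(f(Z'_t)-f(Z_t)\big)\label{eq:first}\\
&\le 2\sup_{\jp\in\PDA}\En_{(\x,\x')\sim\rh}\En_\epsilon\sup_{f\in\F}\sum_{t=1}^T\epsilon_t\big(f(\x_t(\epsilon))-M_t(\jp,f,\x,\x',\epsilon)\big).\label{eq:second}
\end{align}
The choice $M_t=0$ gives \eqref{eq:basic}.
\end{theorem}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Lemma~\ref{lem:game} gives \eqref{eq:first}. For \eqref{eq:second}, fix $\jp$. View the two trees as a single labeling $W$ of the sign strings of lengths $1,\ldots,T$, by setting $W(v,-1)=\x_t(v)$ and $W(v,+1)=\x'_t(v)$ for $v\in\{\pm1\}^{t-1}$. Then $\chi_t(\epsilon)=W(\epsilon_{1:t})$, so $\rh$ draws each label afresh given the labels of its prefixes:
\begin{align}
\label{eq:rule}
W(v_{1:t})\sim p_t\big(\cdot\,|\,W(v_{1:1}),\ldots,W(v_{1:t-1})\big).
\end{align}
By Fubini's theorem, the order of the draws is immaterial as long as prefixes come first.

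Now draw a tangent pair $(Z,Z')$ and an independent uniform $\epsilon$. Write $Z$ along the path $\epsilon$ and $Z'$ on its siblings,
\[
W(\epsilon_{1:t-1},\epsilon_t)=Z_t,\qquad W(\epsilon_{1:t-1},-\epsilon_t)=Z'_t,
\]
and draw the remaining labels by \eqref{eq:rule}. For each fixed value of $\epsilon$, every label has been drawn by \eqref{eq:rule}, including the $Z_t$ and $Z'_t$. Thus $(\x,\x')$ has distribution $\rh$ and is independent of $\epsilon$, as \eqref{eq:second} requires.

Hold $(Z,Z')$ fixed. The signs are still uniform, and $\x_t(\epsilon)=W(\epsilon_{1:t-1},-1)$, so
\begin{align}
\label{eq:twovalues}
\epsilon_t f(\x_t(\epsilon))=\begin{cases}f(Z'_t)&\text{if }\epsilon_t=+1,\\ -f(Z_t)&\text{if }\epsilon_t=-1.\end{cases}
\end{align}
The construction of $(W,\epsilon)$ treats the symbols $+1$ and $-1$ alike. Interchanging them turns $(\x,\x',\epsilon)$ into $(\bar\x',\bar\x,-\epsilon)$, which negates $\sum_t\epsilon_tM_t$ by \eqref{eq:symmetry}. This sum is therefore conditionally symmetric and has conditional mean zero.\footnote{The mean exists unless \eqref{eq:second} is trivial. If the right side of \eqref{eq:second} is not $+\infty$, then for almost every $(Z,Z')$ the positive part of the supremum over $f$ is conditionally integrable. By \eqref{eq:twovalues}, so is the negative part of $\sum_t\epsilon_tM_t$, for every $f$. By symmetry, so is its positive part.} Hence, for all $f\in\F$,
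\begin{align}
\label{eq:identity}
\sum_{t=1}^T\big(f(Z'_t)-f(Z_t)\big)=2\,\En\left[\sum_{t=1}^T\epsilon_t\big(f(\x_t(\epsilon))-M_t\big)\,\middle|\,Z,Z'\right].
\end{align}
Take the supremum over $f$, move it inside the conditional expectation, and average over $(Z,Z')$.
\end{proof}

Equation \eqref{eq:twovalues} also describes the complexity without trees or selectors.

\begin{corollary}
Let $(Z,Z')$ be a tangent pair for $\jp$, and let $I$ be an independent, uniformly random subset of $\{1,\ldots,T\}$. Then
\[
\Rad_T(\F,\jp)=\En\sup_{f\in\F}\left[\sum_{t\in I}f(Z'_t)-\sum_{t\notin I}f(Z_t)\right].
\]
\end{corollary}

\section{Analyzing the Centering Term}
\label{sec:center}

Three centerings are used in \cite{RST11}: the conditional mean, the average of the past moves, and the previous move. In the construction above they are
\[
\En_{x\sim p_t(\cdot|Z_{1:t-1})}f(x),\qquad \frac1{t-1}\sum_{s<t}f(Z_s),\qquad f(Z_{t-1}).
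\]
Each is constant once $Z$ is fixed, so $\epsilon_tM_t$ has conditional mean zero without any appeal to reflection. The same reasoning covers every predictable term, symmetric or not. Jensen's inequality also allows a convex function to be applied on both sides.

\begin{proposition}
Fix $\jp$. Suppose that $(M_t)$ is a centering, or that each $M_t$ is a measurable function of $f$ and $(\x_s(\epsilon),\x'_s(\epsilon),\epsilon_s)_{s<t}$. Then, for every nondecreasing convex $\phi:\mathbb{R}\to\mathbb{R}$,
\[
\En\,\phi\left(\sup_{f\in\F}\sum_{t=1}^T\big(f(Z'_t)-f(Z_t)\big)\right)\le
\En_{(\x,\x')\sim\rh}\En_\epsilon\,\phi\left(2\sup_{f\in\F}\sum_{t=1}^T\epsilon_t\big(f(\x_t(\epsilon))-M_t\big)\right),
\]
provided that the two suprema are integrable.
\end{proposition}

\begin{proof}
In the second case, $M_t$ is a function of $f$ and $\epsilon_{1:t-1}$ once $(Z,Z')$ is fixed, so $\epsilon_tM_t$ has conditional mean zero. Thus \eqref{eq:identity} holds in both cases. Move the supremum and then $\phi$ inside the conditional expectation.
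\end{proof}

With $M_t=0$ and $\phi(u)=e^{\lambda u}$ for $\lambda>0$, this is the unweighted form of the exponential symmetrization used in \cite{KM18}.

\begin{example}
For the centering $M_t=\frac12\big(f(\x_t(\epsilon))+f(\x'_t(\epsilon))\big)$, we have $2\epsilon_t(f(\x_t(\epsilon))-M_t)=f(Z'_t)-f(Z_t)$ identically. So \eqref{eq:second} is an equality, and the tangent bound \eqref{eq:first} is the least of all the centered bounds.
\end{example}

We end with the reason for the reflection in \eqref{eq:symmetry}.

\begin{example}
\label{ex:bars}
Let $T=2$, $\X=\{0,1\}$ and $\F=\{0\}$, so that the value is $0$. Require the adversary to draw its first move uniformly and then repeat it. Put $M_1=0$ and
\[
M_2=\epsilon_2\big(\ind{\x_2(-1)=\x_1}-\ind{\x'_2(-1)=\x'_1}\big).
\]
These functions are invariant under the unreflected map $(\x,\x',\epsilon)\mapsto(\x',\x,-\epsilon)$. Under $\rh$ we have $\x_2(-1)=\x'_2(-1)=\x_1$, so $\epsilon_2M_2=\ind{\x_1\ne\x'_1}$ and the right side of \eqref{eq:second} equals $-1$. Invariance under exchanging whole trees without reflecting them is therefore not enough for the theorem.
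\end{example}

\appendix
\section*{Appendix}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:regular}}]
We use two standard tools. The first is the minimax theorem \cite{Fan53}. Let $A$ be a nonempty compact convex subset of a Hausdorff topological vector space, and let $B$ be a nonempty convex set. If $g:A\times B\to\mathbb{R}$ is affine in each argument and continuous in the first, then $\inf_A\sup_Bg=\sup_B\inf_Ag$.

The second concerns upper semianalytic functions on Borel spaces, that is, functions $g$ for which every set $\{g>c\}$ is analytic \cite[Chapter 7]{BS78}. Bounded functions of this kind include the bounded Borel functions, are universally measurable, and are closed under addition. They also have the following properties \cite[Propositions 7.47, 7.48 and 7.50]{BS78}.
\begin{itemize}
\item[(a)] If $g(h,x)$ is upper semianalytic, then so is $(h,p)\mapsto\En_{x\sim p}g(h,x)$.
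\item[(b)] If $g(h,y)$ is upper semianalytic on a Borel set $\Gamma$ with nonempty sections $\Gamma_h$, then so is $h\mapsto\sup_{y\in\Gamma_h}g(h,y)$. For each $\eta>0$, some universally measurable choice $y(h)\in\Gamma_h$ comes within $\eta$ of this supremum.
\end{itemize}
Universally measurable maps are closed under composition, and universally measurable kernels define joint distributions by iterated integration \cite[Propositions 7.44 and 7.45]{BS78}.

By (b), the bounded function $U_T$ is upper semianalytic. Suppose that $U_t$ is bounded and upper semianalytic. The payoff in \eqref{eq:recursion} is affine in $q$ and in $p$. It is continuous in $q$ on the weakly compact set $\QD$, because $f\mapsto\En_{x\sim p}f(x)$ is continuous and the term with $U_t$ does not involve $q$. The minimax theorem gives (H1) in round $t$, and
\[
U_{t-1}(h)=\sup_{p\in\PD_t(h)}\Big[\inf_{f\in\F}\En_{x\sim p}f(x)+\En_{x\sim p}U_t(h,x)\Big].
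\]
On $\Gamma_t$ the infimum may be taken over a fixed countable dense subset of $\F$, so the first term is Borel. The second is upper semianalytic by (a). By (b), the bounded function $U_{t-1}$ is upper semianalytic and near-maximizers can be chosen measurably. This completes the induction.

The other extrema in (H2) are extrema over $f$ of bounded Borel functions of $f$, finitely many points of $\X$, and finitely many distributions. They are universally measurable by (b), and they remain so when the kernels are substituted for the distributions. Boundedness gives integrability.
\end{proof}

\end{document}
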